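# Functional deconvolution with an unknown generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The initial state of a linear evolution equation is to be estimated from a noisy observation of its solution on a time interval $[a,b]$, $a>0$. In the periodic case this is a functional deconvolution problem. We drop the assumption that the equation is known: its generator is an unknown nonnegative self-adjoint operator, on which no separate data are available.

We find the exact asymptotic minimax $L^2$-risk. It is obtained from the risk for a known equation by replacing $a$ with an explicit elliptic integral, which depends on the equation only through the density of its eigenvalues. A single estimator, which uses neither the generator nor the smoothness of the initial state, attains this risk. Ignorance of the equation costs nothing for heat conduction in dimension one. In dimensions three and higher, it raises the required sample size to the power $K(a/b)>\pi/2$, where $K$ is the complete elliptic integral of the first kind.

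We also study observations at finitely many times. If the eigenvalues have positive density, then of order $\ln n$ snapshots are necessary and sufficient to match continuous data, although one snapshot suffices for a known equation.

*Key words and phrases.* Adaptivity, backward heat equation, blind deconvolution, elliptic integrals, functional data, minimax estimators, Weyl's law.

## 1. Introduction

We study the estimation of an element $f$ of a real separable Hilbert space $H$ from the observations

$$y(u)=e^{-uA}f+n^{-1/2}\dot W(u),\qquad u\in[a,b],\tag{1.1}$$

where $0<a<b<\infty$ and $\dot W$ is Gaussian white noise on $L^2([a,b];H)$. Here, $A$ is a *generator*, by which we mean a nonnegative self-adjoint operator on $H$. Both $f$ and $A$ are unknown.

If $H=L^2[0,1]$ and $A$ commutes with periodic translations, then (1.1) is an instance of the functional deconvolution model of Pensky and Sapatinas (2009). Their super-smooth examples, the heat equation and two Dirichlet problems for the Laplacian, all have kernels of this semigroup form. For a known kernel, they obtained the minimax rates over Besov balls and compared continuous with discrete data [see also Pensky and Sapatinas (2010)]. Sharp asymptotics for known heat and Laplace equations are due to Golubev and Khasminskii (1999) and Golubev (2004). These estimators divide by exponentially small Fourier coefficients of the kernel, and Remark 6 of Pensky and Sapatinas (2009) suggests that even adaptation to the exponent governing their decay may be impossible.

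Statistical work on unknown operators usually supplies an independent noisy copy of the operator [see, e.g., Efromovich and Koltchinskii (2001), Cavalier and Hengartner (2005) and Hoffmann and Reiss (2008)]. In density deconvolution, such a copy can be replaced by parametric or independence assumptions on the noise [Butucea, Matias and Pouet (2008), Gassiat, Le Corff and Lehéricy (2022)]. In noiseless settings, it is known that one trajectory can identify both the equation and the initial state [Suzuki (1983), Aldroubi and Krishtal (2016), Tang (2017); for boundary data, see also arXiv:2612.41718]. We are not aware of minimax results for (1.1) with $A$ unknown.

Our main result is as follows. Suppose that $\|(I+A)^\sigma f\|\le R$, which is a Sobolev condition of order $\beta\sigma$ when $A$ is elliptic of order $\beta$. Let $N_A(\lambda)$ be the number of eigenvalues of $A$ in $[0,\lambda]$, counted with multiplicity, and let $\rho=\lim_{\lambda\to\infty}N_A(\lambda)/\lambda\in[0,\infty]$. Under the conditions of Sections 3 and 4, the minimax squared error is asymptotic to

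$$R^2\Big(\frac{2a}{\ln n}\Big)^{2\sigma}\ \text{ if $A$ is known},\qquad R^2\Big(\frac{2\tau(\rho)}{\ln n}\Big)^{2\sigma}\ \text{ if $A$ is unknown},$$

where

$$\tau(\rho)=2\rho\tanh\Big(\frac a{2\rho}\Big)\,K\Big(\frac{\tanh(a/2\rho)}{\tanh(b/2\rho)}\Big),\qquad \tau(0)=a,\qquad\tau(\infty)=aK(a/b),\tag{1.2}$$

and $K(k)=\int_0^1[(1-t^2)(1-k^2t^2)]^{-1/2}dt$. Since the risk is logarithmic, the constant is an exponent of the sample size. What a known equation yields at precision $n$ requires precision $n^{\tau(\rho)/a+o(1)}$ when the equation is unknown.

Several of our tools have classical sources. Analytic continuation in time is a standard route to backward stability [see Agmon and Nirenberg (1963)], and it explains why the order of the risk is unchanged. Our filters are of Carleman type [Goluzin and Krylov (1933)]. The low cost of annihilating a sparse set of exponentials underlies the work of Fattorini and Russell (1971). The density $\rho$ acts as the constraint does in the equilibrium problem of Rakhmanov (1996), which Kuijlaars (2000) applied to the Lanczos method. The orthogonal change of operator in our lower bound resembles the argument of Nemirovsky (1991) for Krylov methods. The main new step is Lemma 1, which exploits the sparsity of the true spectrum without requiring the estimator to locate any eigenvalue.

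Section 2 constructs the estimator. Sections 3 and 4 give the lower and upper bounds, and Section 5 contains examples. Section 6 compares continuous and discrete data. All proofs are in Section 7.

## 2. Construction of an estimator

Fix an orthonormal basis $(e_j)$ of $H$, for example, the trigonometric basis ordered by frequency. Let $P_D$ be the projection onto its first $D$ elements, and set

$$L=\tfrac12\ln n,\qquad D=\lceil e^{\sqrt L}\rceil,\qquad P=P_D.$$

Let $\Pi$ be the orthogonal projection of $L^2([a,b];H)$ onto the $PH$-valued polynomials in $u$ of degree at most $L^2$, and let $d_n$ be its rank.

Call a pair $(B,g)$, with $B$ a generator and $g\in H$, *compatible* with the data if $\|g\|\le L$,

$$\|v-Pv\|\le L^{-1}\|(I+B)^{1/2}v\|\quad\text{for all $v$ in the domain of $B^{1/2}$},\tag{2.1}$$

and

$$\|\Pi(y-e^{-\,\cdot\,B}g)\|<2(d_n/n)^{1/2}.\tag{2.2}$$

With $\Phi$ the standard normal distribution function, define the smooth cut-offs

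$$\chi_\Lambda(\lambda)=\Phi\big((\Lambda-\lambda)/\sqrt L\big).$$

Let $\hat\Lambda$ be the largest integer $\Lambda\in[0,L^2]$ for which the set

$$\{P\chi_\Lambda(B)g:\ (B,g)\text{ is compatible}\}\tag{2.3}$$

is nonempty and has diameter at most $e^{-\sqrt L}$. The estimator $\hat f_n$ is a point of the set (2.3) with $\Lambda=\hat\Lambda$. If there is no such integer, put $\hat f_n=0$. Thus, $\hat f_n$ retains those frequencies on which all equations that fit the data agree.

[Each pair enters only through the finite-dimensional vector formed by $\Pi e^{-\,\cdot\,B}g$ and the $P\chi_\Lambda(B)g$. Since (2.2) is strict, one may use a countable dense set of these vectors and select the first compatible one. This makes $\hat f_n$ measurable.]

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 3. Minimax lower bounds for the $L^2$-risk

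Fix $\sigma,R>0$. For a family $\mathcal A$ of generators, define

$$\mathcal R_n(\mathcal A)=\inf_{\tilde f_n}\ \sup_{A\in\mathcal A}\ \sup_{\|(I+A)^\sigma f\|\le R}\mathbb E\|\tilde f_n-f\|^2,$$

where the infimum is over all estimators based on (1.1). Let $\mathcal A(A_0,\delta)$ be the family of generators with $\|A-A_0\|\le\delta$ in operator norm.

Assume that $A_0$ has compact resolvent and obeys a Weyl law

$$N_{A_0}(\lambda)=c_0\lambda^\gamma+O(\lambda^{\gamma-\eta}),\qquad c_0,\gamma>0,\quad 0<\eta\le1.\tag{3.1}$$

Then $\rho=0$, $c_0$ or $\infty$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. For a smooth elliptic operator of order $\beta$ on a closed manifold of dimension $d$, (3.1) holds with $\gamma=d/\beta$ [Hörmander (1968)].

**Theorem 1.** *Assume (3.1). Then, as $n\to\infty$,*

$$\mathcal R_n(\{A_0\})\ge(1+o(1))R^2\,(2a/\ln n)^{2\sigma}.\tag{3.2}$$

*Moreover, if $\delta_n\ge(\ln n)^{-p}$ for some $p>0$, then*

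$$\mathcal R_n(\mathcal A(A_0,\delta_n))\ge(1+o(1))R^2\,(2\tau(\rho)/\ln n)^{2\sigma}.\tag{3.3}$$

**Remark 1.** The substitution $t=\tanh(x/2\rho)/\tanh(a/2\rho)$ shows that

$$\tau(\rho)=\int_0^a\Big[\Big(1-\frac{\sinh^2(x/2\rho)}{\sinh^2(a/2\rho)}\Big)\Big(1-\frac{\sinh^2(x/2\rho)}{\sinh^2(b/2\rho)}\Big)\Big]^{-1/2}dx.\tag{3.4}$$

Hence, $\tau$ increases continuously and strictly from $a$ to $aK(a/b)$ as $\rho$ goes from $0$ to $\infty$. In particular, (3.3) is strictly larger than (3.2) whenever $\rho>0$.

## 4. Minimax upper bounds for the $L^2$-risk

Consider a family $\mathcal A$ for which there are $C_0,\alpha>0$ such that

$$\|v-P_jv\|\le C_0j^{-\alpha}\|(I+A)^{1/2}v\|,\qquad j\ge1,\quad A\in\mathcal A,\tag{4.1}$$

for all $v$ in the domain of $A^{1/2}$. For the trigonometric basis, this only asks that the quadratic form of $I+A$ control some Sobolev norm of positive order. Assume also that, for some $\rho\in[0,\infty]$,

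$$\sup_{A\in\mathcal A}|N_A(\lambda)-\rho\lambda|=o(\lambda),\qquad\lambda\to\infty.\tag{4.2}$$

[For $\rho=\infty$, condition (4.2) is understood to impose nothing.]

The upper bound rests on the following stability statement. Note that (4.2) is not required of $B$.

**Lemma 1.** *Let $\mathcal A$ satisfy (4.2), and fix $\varepsilon\in(0,1)$ and a function $\epsilon_L\to0$. There is $c>0$ such that the following holds for all large $L$. Let $P$ be an orthogonal projection, $A\in\mathcal A$, $B$ a generator satisfying (2.1), and $\|f\|,\|g\|\le L$. If*

$$\sup_{a\le u\le b}\|P(e^{-uA}f-e^{-uB}g)\|\le e^{-(1-\epsilon_L)L},\tag{4.3}$$

*then $\|P\chi_\Lambda(A)f-P\chi_\Lambda(B)g\|\le e^{-cL}$ for all $0\le\Lambda\le(1-\varepsilon)L/\tau(\rho)$.*

Write $\mathbb I(A>\Lambda)$ for the spectral projection of $A$ onto $(\Lambda,\infty)$.

**Theorem 2.** *Let $\mathcal A$ satisfy (4.1), and fix $\varepsilon\in(0,1)$ and $R>0$.*

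(i) *Under (4.2), there is $c>0$ such that, for all large $n$, all $A\in\mathcal A$ and all $\|f\|\le R$,*

$$\big(\mathbb E\|\hat f_n-f\|^2\big)^{1/2}\le\Big\|\,\mathbb I\Big(A>\frac{(1-\varepsilon)\ln n}{2\tau(\rho)}\Big)f\Big\|+e^{-c\sqrt{\ln n}}.\tag{4.4}$$

(ii) *Suppose instead that every $A\in\mathcal A$ is diagonal in the basis $(e_j)$, and admit only diagonal $B$ in (2.3). Then (4.4) holds with $a$ in place of $\tau(\rho)$.*

If $\|(I+A)^\sigma f\|\le R$, then $\|\mathbb I(A>\Lambda)f\|\le R\Lambda^{-\sigma}$. Also, $\mathcal A(A_0,\delta)$ inherits (4.1) and (4.2) from $A_0$, the latter by the min–max principle. Finally, part (ii) applies to $\{A_0\}$ with its eigenbasis. Letting $\varepsilon\downarrow0$, we obtain the following statement.

**Corollary 1.** *Let $A_0$ satisfy (3.1) and (4.1), and let $(\ln n)^{-p}\le\delta_n\le C$ for some $p>0$. Then (3.2) and (3.3) hold with equality. The right-hand side of (3.3) is also the minimax risk of every family that satisfies (4.1) and (4.2) with the same $\rho$ and contains some $\mathcal A(A_0,\delta)$, $\delta>0$. It is attained by $\hat f_n$ for all $\sigma$ and $R$ simultaneously.*

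**Remark 2.** The estimator $\hat f_n$ depends only on $a$, $b$, $n$ and the basis. Nevertheless, it does as well as any procedure that is told the generator up to an error $(\ln n)^{-p}$ in operator norm.

**Remark 3.** We make no claim that (2.3) can be computed efficiently. However, a linear estimator attains (4.4) with $\tau(\infty)$. Take $\Lambda=(1-\varepsilon/2)L/\tau(\infty)$, and let $w$ minimize the convex functional

$$\sup_{\lambda\ge0}\Big|\chi_\Lambda(\lambda)-\int_a^bw(u)e^{-\lambda u}du\Big|+n^{-1/2}\|w\|_2 .$$

By the Hahn–Banach theorem, the minimum equals $\sup\int\chi_\Lambda\,d\nu$, over signed measures of total variation at most one whose Laplace transform has norm at most $n^{-1/2}$ in $L^2[a,b]$. This is at most $e^{-cL}$, by (7.13) and Steps 1 and 3 in the proof of Lemma 1. Hence, $P\int w(u)y(u)\,du$ is within $e^{-cL}$ of $P\chi_\Lambda(A)f$ in quadratic mean. This estimator always has the optimal rate, and it has the optimal constant, as $\varepsilon\downarrow0$, when $\rho=\infty$.

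**Remark 4.** The perturbations of $A_0$ used to prove (3.3) have finite rank and are not differential operators. Theorem 2(ii) shows that structural knowledge can remove the loss. We do not determine the exact constant when $\rho>0$ and $A$ is known to be a differential operator with variable coefficients.

## 5. Examples

**Example 1** (*Blind functional deconvolution*). Let $A$ multiply the $m$th Fourier coefficient by an unknown $\lambda_m=\lambda_{-m}$, with $\lambda_m\asymp|m|^\beta$ and $\beta>0$ also unknown. On a ball of the Besov space $B^s_{p,q}$ with $s^*=s+1/2-1/\min(p,2)>0$, one has $\|\mathbb I(A>\Lambda)f\|^2\le C\Lambda^{-2s^*/\beta}$. Thus, (4.4) gives the rate $(\ln n)^{-2s^*/\beta}$, which Pensky and Sapatinas (2009) proved optimal for a known kernel. Adaptation to $\beta$ is therefore possible for semigroup kernels. By Theorem 2(ii), the convolution structure allows one to keep even the constant in (3.2).

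**Example 2** (*Heat conduction in a ring of unknown material*). Let $Av=-(kv')'+Vv$ on the circle, where $k$ is measurable, $0<k_0\le k\le k_1$, and $V\ge0$ is bounded. Then $N_A(\lambda)=O(\sqrt\lambda)$ uniformly, so $\rho=0$. The minimax risk over this whole family is asymptotic to $R^2(2a/\ln n)^{2\sigma}$, the risk for a known constant conductivity.

**Example 3** (*The critical case*). The Dirichlet problem for the Laplacian on a periodic half-strip of unit width has $A_0=(-d^2/dx^2)^{1/2}$ and $\rho=1/\pi$. Heat conduction on the two-dimensional torus with smooth conductivity $k$ has $\rho=(4\pi)^{-1}\int k(x)^{-1}dx$. In both cases, (1.2) lies strictly between its two limits. In the second, the price of an unknown equation depends on the area and the conductivity of the body.

**Example 4** (*Heat conduction in dimension $d\ge3$*). Here, $\gamma=d/2>1$ and $\rho=\infty$. For Sobolev smoothness $s=2\sigma$, the risk is multiplied by $K(a/b)^s$, whatever the dimension or the geometry. If $b=2a$, the required precision rises from $n$ to about $n^{1.686}$. No length of the observation interval brings the exponent below $\pi/2$.

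## 6. Discussion: continuous and discrete data

Suppose now that the solution is seen only at $M=M_n$ times $u_l\in[a,b]$:

$$y_l=e^{-u_lA}f+(M/n)^{1/2}\dot W_l,\qquad l=1,\dots,M,\tag{6.1}$$

where the $\dot W_l$ are independent white noises on $H$. If $A$ is known, a spectral cut-off applied to a single snapshot at time $a$ attains (3.2). This agrees with Proposition 1 of Pensky and Sapatinas (2009), by which the rates for such kernels do not depend on the sampling scheme. For an unknown generator, the conclusion is different.

**Proposition 1.** *Consider the model (6.1).*

(i) *Theorem 1 holds for every design. If $M=\lceil C\ln n\rceil$, with $C=C(a,b)$ large enough, and the $u_l$ are the Chebyshev points of $[a,b]$, then Theorem 2 holds with (2.2) replaced by*
$$\sum_l\|P(y_l-e^{-u_lB}g)\|^2<4M^2D/n.$$

(ii) *Under the assumptions of Theorem 1, let $\gamma\ge1$ and $M=o(\ln n)$. Then $(\ln n)^{2\sigma}\mathcal R_n(\mathcal A(A_0,\delta_n))\to\infty$ for every choice of the points, even if the snapshots are free of noise.*

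Thus, when $\rho>0$, continuous data give a strictly better rate than $o(\ln n)$ snapshots, and give no asymptotic advantage over $C\ln n$ well-placed ones.

## 7. Proofs

### 7.1. A conformal map

Fix $0<\rho<\infty$. On $S=\{z:\operatorname{Re}z>0,\ 0<\operatorname{Im}z<\pi\rho\}$, define

$$\psi(z)=\frac1{\tau(\rho)}\Big[\Big(1-\frac{\sinh^2(z/2\rho)}{\sinh^2(a/2\rho)}\Big)\Big(1-\frac{\sinh^2(z/2\rho)}{\sinh^2(b/2\rho)}\Big)\Big]^{-1/2},\qquad\varphi(z)=\int_0^z\psi,\qquad\omega=\operatorname{Re}\varphi,$$

with the branch that is positive at $0$. Put $\ell_1=\psi(0)=1/\tau(\rho)$ and $\ell_0=\psi(i\pi\rho)\in(0,\ell_1)$.

The function $\sinh^2(z/2\rho)$ maps $S$ conformally onto the upper half-plane. Composing with the square-root map, we see that $\psi$ maps $S$ conformally onto the upper half of

$$\mathcal D=\mathbb C\setminus\{it:\ t\in\mathbb R,\ |t|\ge t_0\},$$

for some $t_0>0$. The boundary behavior is as follows, for a constant $\theta>0$.

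| Side of $S$ | Values of $\psi$ | Values of $\varphi$ |
|---|---|---|
| $i\pi\rho+(0,\infty)$ | decreasing from $\ell_0$ to $0$ | $\operatorname{Im}\varphi=\pi\theta$ |
| $[0,i\pi\rho]$ | $[\ell_0,\ell_1]$ | $\omega=0$ |
| $(0,a)$ | increasing from $\ell_1$ to $\infty$, with $\psi'>0$ | $\operatorname{Im}\varphi=0$ |
| $(a,b)$ | the slit $i[t_0,\infty)$ | $\omega=1$ |
| $(b,\infty)$ | $(-\infty,0)$ | $\operatorname{Im}\varphi=\pi\theta$ |

Here, $\varphi(a)=1$ by (3.4). The first and last rows have the same $\theta$ because $\psi$ decays exponentially at infinity. Since $\operatorname{Im}\psi>0$ on $S$,

$$t\mapsto\omega(x+it)\ \text{ is strictly decreasing on }[0,\pi\rho]\text{ for every }x>0.\tag{7.1}$$

In particular, $\omega\le1$. We extend $\varphi$ to the lower half-strip by $\varphi(\bar z)=\overline{\varphi(z)}$.

The inverse $z(s)$ of $\psi$ extends by reflection to $\mathcal D\setminus[0,\ell_1]$. Define

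$$V(s)=\omega(z(s))-\operatorname{Re}(s\,z(s)),\qquad\vartheta(t)=\pi^{-1}\operatorname{Im}z(t+i0),\quad t>0.$$

Then $0\le\vartheta\le\rho$, with $\vartheta=\rho$ on $(0,\ell_0]$ and $\vartheta=0$ on $[\ell_1,\infty)$. The function $V$ is continuous on $\mathcal D$. Off $[0,\ell_1]$, it is locally the real part of a holomorphic function with derivative $-z(s)$. Since $V(\ell_1)=0$,

$$V\ge0\ \text{ on }[0,\ell_1],\qquad V<0\ \text{ on }(\ell_1,\infty).\tag{7.2}$$

For $\rho=\infty$, we use

$$\omega_\infty(z)=\frac1{\tau(\infty)}\operatorname{Re}\int_0^z\big[(1-t^2/a^2)(1-t^2/b^2)\big]^{-1/2}dt.$$

This is the harmonic measure of $[a,b]$ in the right half-plane. It is continuous, equals $1$ on $[a,b]$ and $0$ on the imaginary axis, and satisfies

$$\omega_\infty(x+it)=(1+o(1))\,x/\tau(\infty),\qquad x+it\to0.\tag{7.3}$$

### 7.2. Lower bounds

We first show that a fast exponential can be imitated on $[a,b]$ by a very small combination of slower ones.

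**Lemma 2.** *Let $0<\rho<\infty$ and $\ell>\ell_1$. As $L\to\infty$, let $\lambda_*=(\ell+o(1))L$, and let $\lambda_1<\dots<\lambda_J$ be points of $[0,\ell_1L+1]$ with gaps at least $L^{-C}$ such that, for some $\eta'\in(0,1)$,*

$$\sup_{s\ge0}\Big|\#\{k:\lambda_k\le Ls\}-L\int_0^s\vartheta\Big|=O(L^{1-\eta'}).\tag{7.4}$$

*Then there are real $c_k$ such that, for large $L$,*

$$\sum_k|c_k|\le e^{-cL},\qquad\sup_{a\le u\le b}\Big|e^{-\lambda_*u}-\sum_kc_ke^{-\lambda_ku}\Big|\le e^{-L-cL}.\tag{7.5}$$

**Proof.** By Plemelj's formula, $z(s)-\int\vartheta(t)(t-s)^{-1}dt$ has equal boundary values on the two sides of $(0,\ell_1)$. It grows at most logarithmically at the endpoints, so it is holomorphic on $\mathcal D$. Put $U(s)=\int\ln|s-t|\,\vartheta(t)\,dt$. It follows that $V-U$ is harmonic on the simply connected domain $\mathcal D$, and so $V-U=\operatorname{Re}Z$ for a holomorphic $Z$.

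With $s_k=\lambda_k/L$ and $s_*=\lambda_*/L$, set

$$Q(s)=e^{LZ(s)}\prod_k(s-s_k).$$

By (7.4), $\ln|Q|=LV+o(L)$ locally uniformly on $\mathcal D\setminus[0,\ell_1]$. Moreover,

$$\ln|Q'(s_k)|\ge LV(s_k)-o(L)\ge-o(L)\tag{7.6}$$

uniformly in $k$. To see the first inequality, replace $\ln|s_k-s_j|$ by $\ln\max(|s_k-s_j|,L^{-\eta'})$. This changes $O(L^{1-\eta'})$ terms, each by $O(\ln L)$. The truncated logarithm has variation $O(\ln L)$, so (7.4) replaces its sum by its integral with error $O(L^{1-\eta'}\ln L)$. The second inequality follows from (7.2).

Put $c_*=-V(\ell)>0$. On the two slits, $z(s)\in[a,b]$, so $V=1$. As $s\to\infty$, we have $z(s)=a+O(s^{-2})$ for $\operatorname{Re}s>0$ and $z(s)=b+O(s^{-2})$ for $\operatorname{Re}s<0$. Let $\mathcal C\subset\mathcal D$ be a closed contour around $[0,\ell+1]$ that follows a large circle and both sides of the slits. By the preceding facts, it can be chosen so that

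$$V(s)+u\operatorname{Re}s\ge1-c_*/2,\qquad s\in\mathcal C,\quad u\in[a,b].$$

The residue theorem gives

$$e^{-\lambda_*u}-\sum_k\frac{Q(s_*)}{Q'(s_k)(s_*-s_k)}\,e^{-\lambda_ku}=\frac{Q(s_*)}{2\pi i}\oint_{\mathcal C}\frac{e^{-Lsu}}{Q(s)(s-s_*)}\,ds .$$

The right-hand side has modulus at most $e^{-L-c_*L/2+o(L)}$. By (7.6), each of the $O(L)$ coefficients has modulus at most $e^{-c_*L+o(L)}$. Taking real parts proves the lemma. $\square$

**Proof of Theorem 1.** Suppose that two pairs $(A_1,f_1)$ and $(A_2,f_2)$ in the class have trajectories that differ by $o(n^{-1/2})$ uniformly on $[a,b]$. Then the laws of the data merge in total variation, and the minimax risk is at least

$$(1-o(1))\|f_1-f_2\|^2/4.\tag{7.7}$$

By (3.1), for every $\ell>0$ there is an eigenvalue $\lambda_*=(\ell+o(1))L$ of $A_0$. Let $\phi_*$ be a corresponding unit eigenvector. For $\ell>1/a$, apply (7.7) to the initial states $\pm R(1+\lambda_*)^{-\sigma}\phi_*$, and let $\ell\downarrow1/a$. This proves (3.2), and also (3.3) when $\gamma<1$.

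Now let $\gamma\ge1$. Take $\rho'=c_0$ if $\gamma=1$, and any finite $\rho'>0$ if $\gamma>1$. We use Section 7.1 with $\rho'$, fix $\ell>\ell_1$, and assume without loss of generality that $\delta_n=(\ln n)^{-p}$.

*Choice of the spectrum.* Cut $[0,\ell_1L]$ into equal intervals of length $\Delta\asymp L^{1-\eta/2}$. By (3.1), each contains at least $\rho'\Delta-O(L^{1-\eta})$ eigenvalues of $A_0$. Since $\vartheta\le\rho'$, we can select from each interval $I$ a number $\int_I\vartheta(\lambda/L)\,d\lambda+O(L^{1-\eta})$ of them. Let $\phi_1,\dots,\phi_J$ be orthonormal eigenvectors for the selected eigenvalues, in increasing order.

Raise the $k$th selected eigenvalue by $k\delta_n/(2J)$, and call the result $\lambda_k$. This defines a generator $A_1$ with $\|A_1-A_0\|\le\delta_n/2$. The $\lambda_k$ satisfy the assumptions of Lemma 2 with $\eta'=\eta/2$.

*Reflection.* With $c_k$ from (7.5), set

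$$f_1=r\Big(\phi_*+\sum_k|c_k|^{1/2}\phi_k\Big),\qquad v=\frac{\phi_*-\sum_k\operatorname{sgn}(c_k)|c_k|^{1/2}\phi_k}{(1+\sum_k|c_k|)^{1/2}}.$$

Choose $r>0$ so that $\|(I+A_1)^\sigma f_1\|=R$. Then $r\sim R(\ell L)^{-\sigma}$. Let $O=I-2v\otimes v$, and put

$$A_2=OA_1O,\qquad f_2=Of_1.$$

Since $O$ is orthogonal, $A_2$ is a generator and $\|(I+A_2)^\sigma f_2\|=R$. Also,

$$\|A_2-A_1\|\le8\|(A_1-\lambda_*)v\|\le8\lambda_*\Big(\sum_k|c_k|\Big)^{1/2}=o(\delta_n),$$

so both generators lie in $\mathcal A(A_0,\delta_n)$. The second trajectory is the reflection of the first. Hence, by (7.5),

$$\|e^{-uA_1}f_1-e^{-uA_2}f_2\|=2|\langle v,e^{-uA_1}f_1\rangle|\le2r\Big|e^{-\lambda_*u}-\sum_kc_ke^{-\lambda_ku}\Big|=o(n^{-1/2})\tag{7.8}$$

on $[a,b]$. On the other hand, $\|f_1-f_2\|=2|\langle v,f_1\rangle|\sim2r$. Apply (7.7), let $\ell\downarrow1/\tau(\rho')$ and, if $\gamma>1$, let $\rho'\to\infty$. $\square$

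### 7.3. Upper bounds

We begin with a time filter that is moderate on the spectrum of $A$.

**Lemma 3.** *Let $0<\rho<\infty$, $0<x_0<a$ and $\ell_2=\psi(x_0)>\ell_1$. Let $0\le\mu_1\le\mu_2\le\cdots$ satisfy $|\mu_k-k/\rho|\le r_k$, where $r_k=o(k)$. For large $m\in\theta^{-1}\mathbb N$, there is a function $q(\lambda)=\int_a^bw(u)e^{-\lambda u}du$ with the following properties, where $\tilde q(s)=q(ms)\exp\{m(x_0s-\varphi(x_0))\}$:*

(a) *$\|w\|_1\le e^{m+o(m)}$;*

(b) *$\sup_k|q(\mu_k)|\le e^{o(m)}$;*

(c) *$|\tilde q(s)|\le e^{o(m)}$ for real $s\ge\ell_1$;*

(d) *$|\tilde q(s)|\ge\exp\{-C_1m|s-\ell_2|^2-o(m)\}$ on a complex disc $|s-\ell_2|\le2r$.*

*The constants $C_1$ and $r$ do not depend on $m$ or $(\mu_k)$, and the terms $o(m)$ depend on $(\mu_k)$ only through $(r_k)$.*

**Proof.** Since $m\theta$ is an integer, $e^{m\varphi}$ is real on $(0,a)$ and on $(b,\infty)$. It is therefore holomorphic on the half-strip $\operatorname{Re}z>0$, $|\operatorname{Im}z|<\pi\rho$, slit along $[a,b]$. Define

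$$q_m(\lambda)=\frac1\pi\int_a^b\operatorname{Im}\big(e^{m\varphi(u+i0)}\big)e^{-\lambda u}du .$$

The weight here has modulus at most $e^m/\pi$. For $\operatorname{Re}\lambda>0$ and $0\le x<a$, Cauchy's theorem gives

$$q_m(\lambda)=\frac1{2\pi i}\int_{\Gamma_x}e^{m\varphi(z)-\lambda z}dz,\tag{7.9}$$

where $\Gamma_x$ is the polygonal path through $\infty-i\pi\rho$, $x-i\pi\rho$, $x+i\pi\rho$ and $\infty+i\pi\rho$.

*Size of $q_m$.* Take $x=x_0$. By (7.1), and since $\psi\le\ell_0<\ell_1$ on the horizontal sides,

$$|q_m(\lambda)|\le Ce^{m\varphi(x_0)-x_0\lambda},\qquad\lambda\ge\ell_1m.$$

For the same reasons, $\operatorname{Re}(\varphi(z)-\ell_2z)$ has its only maximum on $\Gamma_{x_0}$ at $x_0$, and this is a simple saddle point. The saddle-point method gives

$$q_m(ms)\sim\big(2\pi m\psi'(z(s))\big)^{-1/2}\exp\{m(\varphi(z(s))-s\,z(s))\}$$

uniformly for $s$ in a complex neighborhood of $\ell_2$. Thus, $|q_m(ms)|=e^{mV(s)+o(m)}$ there. Since $V(s)+x_0\operatorname{Re}s-\varphi(x_0)$ vanishes to second order at $\ell_2$, the function $q_m$ has properties (c) and (d). We take $r$ so small that the disc avoids $[0,\ell_1]$.

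*Zeros of $q_m$.* Taking $x=0$ in (7.9) gives

$$q_m(\lambda)=\frac1{2\pi}\int_{-\pi\rho}^{\pi\rho}e^{m\varphi(it)-i\lambda t}dt-(-1)^{m\theta}\frac{\sin(\pi\rho\lambda)}\pi\int_0^\infty e^{m\omega(x+i\pi\rho)-\lambda x}dx.\tag{7.10}$$

The first term is bounded for $|\operatorname{Im}\lambda|\le1/\rho$. Since $\omega(x+i\pi\rho)\le\min(\ell_0x,1)$,

$$|q_m(\lambda)|\le e^{o(m)}\quad\text{if }\operatorname{Re}\lambda\ge\ell_0m-o(m),\quad|\operatorname{Im}\lambda|\le1/\rho.\tag{7.11}$$

Also, $\omega(x+i\pi\rho)\sim\ell_0x$ as $x\downarrow0$. So, for every $\delta>0$, the last integral in (7.10) tends to infinity uniformly for $0<\lambda\le(\ell_0-\delta)m$. In this range, $q_m$ alternates in sign at the points $(k+1/2)/\rho$. Hence, $q_m$ has real zeros $\xi_k$ with

$$|\xi_k-k/\rho|<1/(2\rho),\qquad k=1,\dots,J,\qquad J=(\rho\ell_0+o(1))m.$$

*Moving the zeros.* Define the entire function

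$$q=q_mT,\qquad T(\lambda)=\prod_{k\le J}\frac{\lambda-\mu_k}{\lambda-\xi_k},$$

and note that $\Delta=\max_{k\le J}|\mu_k-\xi_k|=o(m)$. At distance at least $cm$ from $[0,\ell_0m]$, we have $|\ln|T||=O(J\Delta/m)=o(m)$. Thus, $q$ inherits (c) and (d).

If $\lambda$ is at distance at least $1/(8\rho)$ from all the $\xi_k$, then the $j$th nearest of them is at distance at least $cj$. Therefore,

$$|T(\lambda)|\le\prod_{j\le J}\Big(1+\frac\Delta{cj}\Big)=e^{o(m)}.$$

Each component of the union of the excluded discs consists of at most two discs. By the maximum principle,

$$|q(\lambda)|\le e^{o(m)}\max_{|\lambda'-\lambda|\le1/\rho}|q_m(\lambda')|,\qquad\lambda\in\mathbb C.$$

This bound and (7.11) give (b) for $k>J$, since then $\mu_k\ge\ell_0m-o(m)$. For $k\le J$, we have $q(\mu_k)=0$.

The same bound gives $|q(\lambda)|\le e^{m+o(m)}\max(e^{-a\operatorname{Re}\lambda},e^{-b\operatorname{Re}\lambda})$. On the imaginary axis, $|q|\le e^{o(m)}|q_m|$. The Paley–Wiener theorem now yields $w$ supported on $[a,b]$, and Plancherel's formula yields (a). $\square$

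**Proof of Lemma 1.** The function $F(z)=P(e^{-zA}f-e^{-zB}g)$ is holomorphic on the right half-plane, with $\|F\|\le2L$. By (4.3) and the two-constants theorem,

$$\|F(z)\|\le e^{-L\omega_\infty(z)+o(L)},\qquad\operatorname{Re}z>0.\tag{7.12}$$

Fix a unit vector $v$, and let $E_A$ and $E_B$ be the spectral measures of $A$ and $B$. The signed measure

$$\nu(d\lambda)=\langle Pv,\ E_A(d\lambda)f-E_B(d\lambda)g\rangle$$

has total variation at most $2L$ and Laplace transform $\langle v,F\rangle$. We must bound $\int\chi_\Lambda\,d\nu$. Put $\varepsilon'=\varepsilon/2$ and, for a constant $\kappa\ge2$ to be chosen,

$$G(\ell)=\int\exp\Big\{-\frac{\kappa(\lambda-L\ell)^2}{2L}\Big\}\,\nu(d\lambda).$$

All estimates below are uniform in $v$, $\ell$, $P$ and the two pairs.

*Step 1: for every fixed $\kappa$, $|G(\ell)|\le e^{-cL}$ if $\ell\le(1-\varepsilon')/\tau(\infty)$.* For any $x>0$, with $z=x+it$,

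$$G(\ell)=\Big(\frac L{2\pi\kappa}\Big)^{1/2}\int_{\mathbb R}\langle v,F(z)\rangle\,e^{L\ell z+Lz^2/(2\kappa)}\,dt .$$

By (7.12), the modulus of the integrand is at most

$$\exp\Big\{L\Big[-\omega_\infty(z)+\ell x+\frac{x^2-t^2}{2\kappa}\Big]+o(L)\Big\}.$$

By (7.3), there is $t_1>0$ such that $\omega_\infty(z)\ge(1-\varepsilon'/2)x/\tau(\infty)$ for $x,|t|\le t_1$. If $x$ is small enough, the bracket is at most $-c$ for $|t|\le t_1$, and at most $-ct^2$ for $|t|>t_1$. This proves the claim.

*Step 2: if $\rho<\infty$, then $\kappa$ can be chosen so that $|G(\ell)|\le e^{-cL}$ for $1/(2\tau(\infty))\le\ell\le(1-\varepsilon')/\tau(\rho)$.*

If $\rho>0$, let $(\mu_k)$ be the eigenvalues of $A$. If $\rho=0$, adjoin the points $k/\rho'$ to them, with $\rho'>0$ small. The resulting sequence has density $\rho'$, and $\tau(\rho')\to a$ as $\rho'\to0$. So, after decreasing $\varepsilon'$ within this step, we may assume that $\rho>0$ and that the spectrum of $A$ is contained in a sequence $(\mu_k)$ as in Lemma 3.

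Choose $x_0<a/2$ so small that $\omega_\infty\ge1-\varepsilon'/2$ within distance $2x_0$ of $[a,b]$. Let $m$ be the largest element of $\theta^{-1}\mathbb N$ not exceeding $L\ell/\ell_2$. Then $cL\le m\le(1-\varepsilon')L$. Take $q$ and $w$ from Lemma 3. By (a) and (7.12),

$$\Big\|\int_a^bw(u)F(u+\zeta)\,du\Big\|\le e^{-\varepsilon'L/3},\qquad|\zeta|\le2x_0.\tag{$*$}$$

Although $q$ can be exponentially large on the spectrum of $B$, we claim that $v_q=q(B)g$ has norm $e^{o(L)}$. Indeed, $\|q(A)f\|\le e^{o(L)}$ by (b). Hence, $(*)$ with $\zeta=0$ gives $\|Pv_q\|\le e^{o(L)}$. For $\lambda\ge2L/a$, property (a) gives $(1+\lambda)|q(\lambda)|^2\le1$. Therefore, by (2.1),

$$\|v_q\|^2\le\|Pv_q\|^2+L^{-2}\big[(1+2L/a)\|v_q\|^2+\|g\|^2\big],$$

and the claim follows. By the Cauchy–Schwarz inequality,

$$\int|q|\,d|\nu|\le\|q(A)f\|+\|q(B)g\|\le e^{o(L)}.$$

Now put $\tilde\nu(d\lambda)=\tilde q(\lambda/m)\,\nu(d\lambda)$. On $[0,\ell_1m]$, we have $|\tilde q(\lambda/m)|\le|q(\lambda)|$, because $\varphi(x_0)\ge\ell_1x_0$. Together with (c), this shows that $\tilde\nu$ has total variation at most $e^{o(L)}$. Taking $\zeta=-x_0+it$ in $(*)$, we also get

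$$\Big|\int e^{-it\lambda}\,\tilde\nu(d\lambda)\Big|\le e^{-\varepsilon'L/3},\qquad|t|\le x_0.$$

It remains to divide by $\tilde q$. By (d), the function

$$p_0(s)=\exp\Big\{-\frac{\kappa(ms-L\ell)^2}{2L}\Big\}\Big/\tilde q(s)$$

is holomorphic for $|s-\ell_2|<2r$. Choose $\kappa$ so that $\kappa m/(2L)\ge C_1+1$ for all $\ell$ in our range. Since $L\ell/m=\ell_2+O(1/L)$,

$$|p_0(s)|\le\exp\big\{m\big[-(\operatorname{Re}s-\ell_2)^2+C(\operatorname{Im}s)^2\big]+o(m)\big\}.$$

By Cauchy's estimates on circles of radius $1/m$, the same bound holds for $p_0'$ and $p_0''$ when $|s-\ell_2|\le r$.

On the real line, let $p$ be $p_0$ times a fixed smooth cut-off that equals $1$ for $|s-\ell_2|\le r/2$ and $0$ for $|s-\ell_2|\ge r$. Let $\hat p(t)=\int p(s)e^{imst}ds$. Then $|\hat p|\le e^{o(m)}$, and

$$|\hat p(t)|\le e^{-cm}t^{-2},\qquad|t|\ge x_0.$$

To verify this, write $-m^2t^2\hat p(t)=\int p''(s)e^{imst}ds$. The part with $|s-\ell_2|\ge r/2$ is at most $e^{-cm}$. Shift the remaining segment to $\operatorname{Im}s=h\operatorname{sgn}t$, where $0<h<r/2$ satisfies $Ch<x_0$ and $Ch^2<r^2/4$. The shifted segment and the two vertical sides each contribute at most $e^{-cm}$.

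By Fourier inversion,

$$G(\ell)=\int p(\lambda/m)\,\tilde\nu(d\lambda)+O(e^{-cL})=\frac m{2\pi}\int_{\mathbb R}\hat p(t)\int e^{-it\lambda}\,\tilde\nu(d\lambda)\,dt+O(e^{-cL}).$$

Splitting the outer integral at $|t|=x_0$ gives $|G(\ell)|\le e^{-cL}$.

*Step 3: conclusion.* By the convolution rule for Gaussian densities,

$$\int\chi_\Lambda\,d\nu=\Big(\frac{\kappa L}{2\pi}\Big)^{1/2}\int_{\mathbb R}G(\ell)\,\Phi\Big(\frac{\Lambda-L\ell}{\sqrt{L(1-1/\kappa)}}\Big)d\ell .$$

For $\ell<-1$, use $|G(\ell)|\le2Le^{-\kappa L\ell^2/2}$. For $-1\le\ell\le(1-\varepsilon')/\tau(\rho)$, use Steps 1 and 2. For larger $\ell$, use $|G|\le2L$ and the Gaussian tail of $\Phi$, since $\Lambda\le(1-2\varepsilon')L/\tau(\rho)$. Each part is at most $e^{-cL}$. Taking the supremum over $v$ proves the lemma. $\square$

**Proof of Theorem 2.** The event $\|\Pi\dot W\|<2\sqrt{d_n}$ fails with probability at most $e^{-d_n/2}$. Since $\|\hat f_n\|\le L$, its complement contributes negligibly to the risk. On this event, $(A,f)$ is compatible for large $n$, by (4.1).

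Let $(B,g)$ be any compatible pair, and define $F$ as in the proof of Lemma 1. Then $\|\Pi F\|\le4\sqrt{d_n}\,e^{-L}$. By Bernstein's theorem on the approximation of analytic functions, $F$ is uniformly within $e^{-cL^2}$, on $[a,b]$, of a $PH$-valued polynomial of degree at most $L^2$. The supremum norm of such a polynomial is at most $CL^2$ times its $L^2$-norm. Hence,

$$\sup_{[a,b]}\|F\|\le CL^2\big(\|\Pi F\|+e^{-cL^2}\big)\le e^{-L+o(L)},\tag{7.13}$$

which is (4.3).

By Lemma 1, the set (2.3) with $\Lambda=\lfloor(1-\varepsilon/2)L/\tau(\rho)\rfloor$ has diameter at most $2e^{-cL}$. So $\hat\Lambda$ exists and is at least this large. Since $(A,f)$ is compatible,

$$\|\hat f_n-f\|\le e^{-\sqrt L}+\|(I-P)\chi_{\hat\Lambda}(A)f\|+\|f-\chi_{\hat\Lambda}(A)f\|.$$

By (4.1) and $\hat\Lambda\le L^2$, the middle term is at most $CLe^{-\alpha\sqrt L}$. For the last term, use

$$0\le1-\chi_{\hat\Lambda}(\lambda)\le\mathbb I\big(\lambda>(1-\varepsilon)L/\tau(\rho)\big)+e^{-cL}.$$

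This proves (i).

For (ii), apply Lemma 1 on each line $\mathbb Re_j$, $j\le D$, with $P$ the identity. On such a line, $A$ has one eigenvalue, so (4.2) holds uniformly with $\rho=0$. Summing over the coordinates costs a factor $\sqrt D=e^{o(L)}$. The rest of the argument is unchanged. $\square$

### 7.4. Discrete data

**Proof of Proposition 1.** (i) The bound (7.8) is uniform in $u$, so the proof of Theorem 1 applies to every design. For the upper bound, compatibility of both pairs gives $\|F(u_l)\|\le e^{-L+o(L)}$ for all $l$. If $C(a,b)$ is large, $F$ is uniformly within $e^{-L}$ of a polynomial of degree less than $M$. Chebyshev interpolation has Lebesgue constant $O(\ln M)$, so (4.3) holds. The proof of Theorem 2 then applies.

(ii) We may assume that the $u_l$ are distinct. Fix any $\ell>0$ and an eigenvalue $\lambda_*\sim\ell L$ of $A_0$. In the proof of Theorem 1, keep and perturb only the first $M$ selected eigenvalues. Since $\vartheta=\rho'$ near $0$, they satisfy

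$$\lambda_k=k/\rho'+O(L^{1-\eta/2})=o(L),$$

and their gaps are at least $L^{-C}$.

The Harish-Chandra–Itzykson–Zuber formula [see Itzykson and Zuber (1980)] states that

$$\det\big(e^{-\lambda_ku_l}\big)_{k,l\le M}=C_M\prod_{j<k}(\lambda_j-\lambda_k)(u_k-u_j)\int\exp\Big\{-\sum_{k,l}\lambda_ku_l|O_{kl}|^2\Big\}\,dO,$$

where $C_M>0$ and $dO$ is Haar measure on the unitary group. In particular, the system

$$\sum_{k\le M}c_ke^{-\lambda_ku_l}=e^{-\lambda_*u_l},\qquad l\le M,$$

has a unique solution. Since $\sum_lu_l|O_{kl}|^2\ge a$, Cramer's rule gives

$$|c_k|\le e^{-a(\lambda_*-\lambda_k)}\prod_{j\ne k}\frac{\lambda_*-\lambda_j}{|\lambda_k-\lambda_j|}.$$

For all but $O(L^{1-\eta/2})$ indices $j$, we have $|\lambda_k-\lambda_j|\ge|k-j|/(2\rho')$. As $M=o(L)$, the product is at most $e^{o(L)}\lambda_*^{M-1}/(M-1)!=e^{o(L)}$. Thus, $\sum_k|c_k|\le e^{-cL}$.

The reflection in the proof of Theorem 1 now gives two pairs in the class with identical snapshots. The risk is therefore at least $(1+o(1))R^2(\ell L)^{-2\sigma}$. Since $\ell>0$ is arbitrary, the proposition follows. $\square$
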